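# NONCONVEX PROGRAMS WITH DISPERSED WEALTH

Claude

*Autonomous unpublished manuscript*

### Generic Finiteness of Equilibria and the Exponent One Half

## Abstract

Fujiwara [13] proved that a sufficiently smooth proper program, convex or not, has finitely many critical points after almost every perturbation of its linear term and right hand side. Debreu [5] had proved the analogous statement for the equilibria of an economy with $C^1$ demand. The two results do not combine, because the solution of a nonconvex program jumps when prices move.

Debreu [6] suggested that aggregation over a dispersed population might remove the jumps. This idea was pursued by Sondermann [22], Araujo and Mas-Colell [2], and Dierker, Dierker and Trockel [7], [8]. Their results need smooth utility functions or a dispersion of tastes. Other generic finiteness theorems perturb a distribution of smooth preferences (Mas-Colell [17]) or the excess demand function itself [24].

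We show that generic finiteness can be obtained without removing the jumps. We consider a population of programs

$$\text{maximize }\{u_a(x,y)\ \text{ subject to }\ (x,y)\in X_a,\ \ p\cdot x+y\le w\},\qquad x\in R^n,\ y\in R,$$

in which only the right hand side, wealth, is assumed to be dispersed. More money $y$ is always better, and demands are bounded. The sets $X_a$ and the functions $u_a$ need not be convex, smooth or continuous. The perturbation gives everybody the same additional bundle. For almost every bundle, the equilibria are finite in number on compact sets in each of the following cases, provided the bounds involved are uniform over types.

1. The wealth densities have bounded variation (Theorem B). Nothing more is required of preferences. Mean demand is then one-sidedly Lipschitz (Theorem A). If it has a closed graph and nonempty convex values, every equilibrium also persists and moves differentiably.
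2. The densities have compact support and are Hölder continuous with exponent greater than $1/2$, the optimal values are attained and bounded, and the marginal utility of money is bounded away from zero (Theorem D).
3. The densities are bounded with compact support, money is unconstrained, and utility is $C^2$ in money, with bounded derivatives and marginal utility bounded away from zero (Theorem E).

The exponent $1/2$ cannot be lowered. A density that is Hölder continuous with every exponent below $1/2$ can produce infinitely many equilibria for an open set of perturbations, even with strictly convex preferences (Theorem F).

Cases 2 and 3 rest on a Sard theorem for correspondences that are dominated by the gradient of a convex function (Theorem C).

## TABLE OF CONTENTS

I. Basic Definitions and Notation
II. Densities of Bounded Variation
III. A Sard Theorem
IV. Densities of Unbounded Variation
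V. Sharpness of the Exponent
VI. Appendix

## I. Basic Definitions and Notation

Let $(A,\nu)$ be a complete probability space of types. Type $a$ has a set $X_a\subseteq R^n\times R$ and a utility function $u_a:X_a\to R$. Here $x\in R^n$ is consumption of goods net of the type's endowment, and $y\in R$ is consumption of money. Within type $a$, the money endowment $b$ has a probability density $\rho_a$.\* We assume that $\rho_a(b)$ is jointly measurable, and that so is $u_a(x,y)$ when extended by $-\infty$ off $X_a$.

\*Dispersion of this kind was used by Mas-Colell [16] and Yamazaki [23] to treat indivisible goods and nonconvex consumption sets.

We consider the programs

$$P_a(p,w)\qquad \text{maximize }\{u_a(x,y)\ \text{ subject to }\ (x,y)\in X_a,\ \ p\cdot x+y\le w\}.$$

In the language of [13], $X_a$ is the fixed constraint and the budget is the variable constraint. We always assume:

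**(c1)** If $(x,y)\in X_a$ and $t>0$, then $(x,y+t)\in X_a$ and $u_a(x,y+t)>u_a(x,y)$.

The budget is then binding, so a solution is determined by its component $x$. Let $D_a(p,w)$ be the set of these components.

Fix an open set $\Omega\subseteq R^n\times R$ of pairs $q=(p,m)$, where $m$ is an income paid to everybody. We also always assume:

**(c2)** There is an integrable function $K_a$ such that $|x|\le K_a$ whenever $(p,m)\in\Omega$, $\rho_a(b)>0$ and $x\in D_a(p,b+m)$.

**Definition.** The *mean demand* $Z(p,m)$ is the set of all integrals $\iint x(a,b)\rho_a(b)\,db\,d\nu(a)$, where $x$ is measurable and $x(a,b)\in D_a(p,b+m)$ for almost every consumer $(a,b)$.

A perturbation $\theta=(v,\tau)\in R^n\times R$ adds the goods $v$ and the money $\tau$ to every endowment.

**Definition.** A price $p$ is an *equilibrium* for $\theta$, written $p\in\mathcal E(\theta)$, if $(p,\,p\cdot v+\tau)\in\Omega$ and $v\in Z(p,\,p\cdot v+\tau)$.

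The money market then clears because budgets are binding. For a compact $Q\subset\Omega$, let $N_Q(\theta)$ be the number of $p\in\mathcal E(\theta)$ with $(p,\,p\cdot v+\tau)\in Q$.

**Definition.** The economy is *generically finite* if, for every compact $Q\subset\Omega$, the function $N_Q$ has an integrable majorant on $R^{n+1}$.

In that case, for almost every $\theta$, $N_Q(\theta)$ is finite for all $Q$ at once.

**Definition.** An equilibrium $p\in\mathcal E(\theta)$ is *regular* if there are a neighborhood $U$ of $p$ and a matrix $M$ such that

(a) $\mathcal E(\theta)\cap U=\{p\}$;

(b) $\mathcal E(\theta')\cap U$ is nonempty for all $\theta'$ near $\theta$;

(c) $p'=p+M(\theta'-\theta)+o(|\theta'-\theta|)$, uniformly for $p'\in\mathcal E(\theta')\cap U$.

Write $\Delta_t\rho(b)=\rho(b+t)-\rho(b)$. We measure the dispersion of wealth by

$$\operatorname{Var}\rho=\sup_{t\ne0}\frac{\|\Delta_t\rho\|_1}{|t|},\qquad \beta_j(\rho)=2^{j/2}\|\Delta_{2^{-j}}\rho\|_2,\qquad [\rho]=\|\rho\|_2+\sum_{j\ge0}\beta_j(\rho).$$

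The first quantity is the total variation of $\rho$. The last is finite if $\rho$ has compact support and is Hölder continuous on $R$ with exponent greater than $1/2$.

A correspondence $T$ is *monotone* if $(\eta'-\eta)\cdot(q'-q)\ge0$ whenever $\eta\in T(q)$ and $\eta'\in T(q')$. For a finite convex function $W$, we write $W^*$ for its conjugate and put

$$\partial_hW(p)=\{\eta\mid W(p')\ge W(p)+\eta\cdot(p'-p)-h\ \text{ for all }p'\},\qquad \partial W=\partial_0W,$$

$$B_W(p,p')=\min\{(\eta'-\eta)\cdot(p'-p)\mid \eta\in\partial W(p),\ \eta'\in\partial W(p')\}.$$

In terms of directional derivatives, $B_W(p,p')=-W'(p';p-p')-W'(p;p'-p)$. Hence $B_W$ is additive in $W$. It also commutes with integration over a family of convex functions with integrable local Lipschitz constants.

The standard theorems that we use are stated in the appendix. Measurability of the selections and optimal values below follows from Appendix (1).

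## II. Densities of Bounded Variation

### 1. Properties of Mean Demand

Dispersion of wealth does not make demand continuous. If $X_a=\{0,1\}\times R$ and $u_a=x+y$, all consumers switch at $p=1$. What dispersion gives is a one-sided estimate.

Given $q=(p,m)$ and $q'=(p',m')$, we write $d=p'-p$ and $e=m'-m$ throughout.

**Lemma 1.** *Let $x\in D_a(p,b+m)$ and $x'\in D_a(p',b+t+m')$. If $d\cdot x-e<t$, then $d\cdot x'-e<t$.*

**Proof.** Let $(x,y)$ and $(x',y')$ be the two solutions. We have

$$p'\cdot x+y=b+m+d\cdot x<b+t+m'.$$

By (c1), $u_a(x',y')>u_a(x,y)$. So $(x',y')$ is infeasible for the first program, that is,

$$b+t+m'-d\cdot x'=p\cdot x'+y'>b+m.$$

Q.E.D.

**Theorem A.**\* *Assume (c1), (c2) and*

$$\kappa=\tfrac12\int(1+K_a^2)\operatorname{Var}\rho_a\,d\nu<\infty .$$

*Then for $q,q'\in\Omega$, $z\in Z(q)$ and $z'\in Z(q')$,*

$$(z'-z)\cdot(p'-p)\le\kappa|q'-q|^2. \tag{1}$$

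\*For $C^1$ demand functions, the underlying computation is the integration by parts in Hildenbrand's law of demand [15]. The proof below replaces it by a comparison of level sets.

**Proof.** Fix a type and omit $a$. Let $x(b)$ and $x'(b)$ be the selections that define $z$ and $z'$, and put

$$f(b)=d\cdot x(b)-e,\qquad g(b)=d\cdot x'(b)-e. \tag{2}$$

Both functions are bounded in absolute value by $r=(1+K_a^2)^{1/2}|q'-q|$.

Fix $t$. For almost every $b$ with $\rho(b)\rho(b+t)>0$, Lemma 1 shows that $g(b+t)\ge t$ implies $f(b)\ge t$. Since $\rho(b+t)=\min\{\rho(b),\rho(b+t)\}+(\Delta_t\rho(b))_+$, we obtain

$$\int_{\{g\ge t\}}\rho-\int_{\{f\ge t\}}\rho\ \le\ \int(\Delta_t\rho)_+\ \le\ \tfrac12|t|\operatorname{Var}\rho .$$

Integration over $-r\le t\le r$ gives $\int(g-f)\rho\le\frac12r^2\operatorname{Var}\rho$. Now integrate over the types.

Q.E.D.

By (1), the correspondence $p\mapsto\kappa(1+|v|^2)p-Z(p,\,p\cdot v+\tau)$ is monotone. Appendix (3) therefore gives

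**Corollary 2.** *Under the assumptions of Theorem A, fix any $\theta$. On an open set of prices where $Z(p,\,p\cdot v+\tau)$ is defined and nonempty, it is single valued and differentiable almost everywhere.*

### 2. Regular Equilibria

**Theorem B.**\* *Under the assumptions of Theorem A, let $K=\int K_a\,d\nu$.*

(a) *The economy is generically finite. If $Q$ lies in the product of a ball of radius $r$ and an interval of length $\ell$, then $N_Q$ has a majorant whose integral is at most*

$$2\ell\,\omega_n(1+K^2)^{1/2}(2\kappa r+K)^n,$$

*where $\omega_n$ is the volume of the unit ball of $R^n$.*

(b) *Suppose also that $Z$ has nonempty convex values and that its graph is closed in $\Omega\times R^n$. Then for almost every $\theta$, every equilibrium is regular.*

\*The coordinates in the proof are those of Minty [18]. Sard's theorem for nonsmooth maps was applied to equilibrium theory by Rader [19] and Shannon [21].

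**Proof.** (a) To a point $(q,z)$ of the graph of $Z$ assign $\xi=2\kappa q-(z,0)$. For two points of the graph, (1) gives

$$(\xi'-\xi)\cdot(q'-q)\ge\kappa|q'-q|^2,\qquad |\xi'-\xi|^2\ge|z'-z|^2. \tag{3}$$

Thus $q$ and $z$ are Lipschitz functions of $\xi$, with constants $1/\kappa$ and $1$. Extend them to $R^{n+1}$ with the same constants (Appendix (2)), and put

$$\Pi(\xi)=(z,\ m-p\cdot z).$$

The equilibria for $\theta$ correspond one to one to the points of the graph with $\Pi(\xi)=\theta$.

Let $\Xi_Q$ be the closure of the set of coordinates $\xi$ of the graph over $Q$. On this set $|z|\le K$, so its volume is at most $2\kappa\ell\,\omega_n(2\kappa r+K)^n$.

Row operations replace the last row of $D\Pi$ by $Dm-z^TDp$. Hence $|\det D\Pi|\le(1+K^2)^{1/2}/\kappa$ almost everywhere on $\Xi_Q$. The area formula gives the stated bound.

(b) We first show that the set $\Xi$ of coordinates of the whole graph is open. Let $\xi_0$ correspond to $(q_0,z_0)$. Let $B\subset\Omega$ be a closed ball about $q_0$ of radius $\delta$, and let $|\xi-\xi_0|<\kappa\delta$.

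By Appendix (4), there is a point of the graph over some $q_1\in B$ whose coordinate $\xi_1$ satisfies $(\xi_1-\xi)\cdot(q'-q_1)\ge0$ for all $q'\in B$. Taking $q'=q_0$ and using (3), we get

$$\kappa|q_1-q_0|^2\le(\xi-\xi_0)\cdot(q_1-q_0).$$

So $q_1$ is interior to $B$, which forces $\xi_1=\xi$.

By Appendix (2), almost every $\theta$ has the following property: at each $\xi_0\in\Pi^{-1}(\theta)$, the functions $q$ and $z$ are differentiable and $D\Pi(\xi_0)$ is nonsingular. Take such a $\theta$, and let $\xi_0\in\Xi$ correspond to $p\in\mathcal E(\theta)$.

On a small ball about $\xi_0$, contained in $\Xi$, we have $|\Pi(\xi)-\theta|\ge c|\xi-\xi_0|$ with $c>0$. By Appendix (5), every $\theta'$ near $\theta$ has a preimage in this ball. All such preimages satisfy

$$\xi'-\xi_0=D\Pi(\xi_0)^{-1}(\theta'-\theta)+o(|\theta'-\theta|).$$

The coordinate of an equilibrium $p'$ for $\theta'$ is a continuous function of $(p',\theta')$. So these preimages account for all equilibria near $p$. Since $q$ is differentiable at $\xi_0$, the equilibrium $p$ is regular.

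Q.E.D.

**Corollary 3.** *Suppose that consumers have continuous, strictly increasing utility functions on $R^{n+1}_+$, that endowments lie in a compact subset of the open orthant, and that $\int\operatorname{Var}\rho_a\,d\nu<\infty$. Then for almost every sufficiently small $\theta$, the equilibrium prices form a finite nonempty set, and all of them are regular.*

**Proof.** Let all coordinates of the endowments be at least $2\delta$, and let $|\theta|<\delta$. Exhaust the set $\{(p,m)\mid p\gg0,\ m>-\delta(1+\sum_i p_i)\}$ by countably many relatively compact open sets $\Omega$. On each of them (c2) holds with $K_a$ constant. Appendix (8) supplies the hypotheses of Theorem B(b). It also shows that the equilibrium prices form a nonempty compact subset of the open orthant. This set consists of isolated points, so it is finite.

Q.E.D.

**Remark.** Since $K_a$ may depend on $a$, Theorems A and B also cover unbounded wealth. One cuts a density into dyadic pieces and treats each piece as a type. For example, $\kappa$ is finite for a lognormal density when demand grows at most linearly in wealth.

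## III. A Sard Theorem

For rougher densities we shall obtain (1) only with an additional term $B_W(p,p')$ on the right. The argument for Theorem B then gives no Lipschitz parametrization. Instead we count equilibria by means of ellipsoids adapted to $W$.

### 1. Smoothing a Convex Function

Let $\Phi(p)=\frac12|p|^2+\phi(p)$, where $\phi:R^n\to R$ is convex and $K$-Lipschitz. Then $\Phi^*$ is $C^1$ and $|\nabla\Phi^*(\eta)-\eta|\le K$. For $h>0$ put

$$\Phi^h(p)=h\log\int_{R^n}\exp\frac{p\cdot\eta-\Phi^*(\eta)}h\,d\eta,\qquad G=\nabla\Phi^h,\qquad \Sigma=hD^2\Phi^h .$$

Let $\pi_p$ be the log-concave probability density proportional to the integrand. Its mean is $G(p)$ and its covariance matrix is $\Sigma(p)$.

**Lemma 4** (cf. Bubeck/Eldan [3]). *There are constants $c_0,C_0>0$, depending only on $n$, such that*

(a) $|G(p)-p|^2+\operatorname{tr}\Sigma(p)\le K^2+2nh$;

(b) $|\Sigma(p)^{-1/2}(\eta-G(p))|\le C_0$ *for every* $\eta\in\partial_h\Phi(p)$;

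(c) $\Sigma(p)\ge 2hC_0^{-2}I$;

(d) *if $|\Sigma(p)^{1/2}(p'-p)|\le c_0h$, then $\frac12\Sigma(p)\le\Sigma(p')\le2\Sigma(p)$.*

**Proof.** (a) Integration by parts gives

$$\int(\eta-p)\cdot(\nabla\Phi^*(\eta)-p)\,\pi_p(\eta)\,d\eta=nh.$$

The scalar product is at least $|\eta-p|^2-K|\eta-p|\ge\frac12(|\eta-p|^2-K^2)$. This proves (a).

(b) The relation $\eta\in\partial_h\Phi(p)$ is equivalent to $\pi_p(\eta)\ge\exp(-1)\max\pi_p$. In the variable $\tilde\eta=\Sigma(p)^{-1/2}(\eta-G(p))$, the density has mean zero and identity covariance. Its maximum is bounded below by Chebyshev's inequality. The envelope in Appendix (6) then bounds $|\tilde\eta|$.

(c) By strong convexity, $\partial_h\Phi(p)$ contains a ball of radius $\sqrt{2h}$. Apply (b) to opposite points of this ball.

(d) In the variable $\tilde\eta$, we pass from $\pi_p$ to $\pi_{p'}$ by multiplying by $\exp(\vartheta\cdot\tilde\eta)$ and normalizing, where $\vartheta=\Sigma(p)^{1/2}(p'-p)/h$. By Appendix (6), for small $\vartheta$ the moments of order at most two change by $O(|\vartheta|)$, with a constant that depends only on $n$.

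Q.E.D.

### 2. Counting Solutions

**Theorem C.**\* *Let $\Gamma$ be a bounded set of triples $(p,m,z)\in R^n\times R\times R^n$. Suppose that there are a convex function $W:R^n\to R$ and a number $\kappa\ge0$ such that any two points of $\Gamma$ satisfy*

$$(z'-z)\cdot(p'-p)\le B_W(p,p')+\kappa|q'-q|^2. \tag{4}$$

*Then $N(v,\tau)=\#\{p\mid(p,\,p\cdot v+\tau,\,v)\in\Gamma\}$ has an integrable majorant.*

\*For gradients of differences of convex functions, finiteness results of this kind come from the cap covering of Ewald, Larman and Rogers [9]; see Fu, Pokorný and Rataj [12]. Our ellipsoids play the role of their caps. Here $z$ need not be a gradient, and it is controlled from one side only.

**Proof.** Adding $\kappa|p|^2/2$ to $W$, we may replace the last term of (4) by $\kappa(m'-m)^2$. Changing $W$ outside a large ball, we may suppose that it is Lipschitz. Put $\Phi=\frac12|p|^2+W$ and choose $\gamma(p)\in\partial\Phi(p)$. By (4), the pairs

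$$\big((p,m),\ (\gamma(p)-z,\ \kappa m)\big),\qquad(p,m,z)\in\Gamma,$$

form a monotone correspondence. Let $T$ be a maximal monotone extension of it.

Fix $0<h\le1$, and take $G$ and $\Sigma$ from Lemma 4. Put

$$\hat G(p,m)=(G(p),m),\qquad \hat\Sigma(p)=hD\hat G=\operatorname{diag}(\Sigma(p),h).$$

By Lemma 4(c), $\hat G$ is strongly monotone. So $q(\xi)=(T+\hat G)^{-1}(\xi)$ is a continuous function on all of $R^{n+1}$ (Appendix (3)). We write $\bar\xi$ for the first $n$ coordinates of $\xi$. The constants $C_i$ below do not depend on $h$.

To a point $(p_0,m_0,z_0)\in\Gamma$ we associate

$$\xi_0=\big(\gamma(p_0)-z_0+G(p_0),\ (\kappa+1)m_0\big),$$

so that $q(\xi_0)=q_0$, and the *cell*

$$\mathcal B=\{\xi\mid|\hat\Sigma(p_0)^{-1/2}(\xi-\xi_0)|\le c_0/4\}.$$

By Lemma 4(a), all cells lie in a ball $\Xi$ that does not depend on $h$.

Let $\xi\in\mathcal B$, $q=(p,m)=q(\xi)$ and $r=|\hat\Sigma(p_0)^{1/2}(q-q_0)|$. Lemma 4(d) applies on an initial fraction $\min\{1,c_0h/r\}$ of the segment from $q_0$ to $q$. Together with the monotonicity of $T$, this gives

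$$\frac r2\min\Big\{\frac rh,c_0\Big\}\le(\hat G(q)-\hat G(q_0))\cdot(q-q_0)\le(\xi-\xi_0)\cdot(q-q_0)\le\frac{c_0r}4 .$$

Hence $r\le c_0h/2$, and Lemma 4(d) applies on the entire segment. It follows that

$$\tfrac12\Sigma(p_0)\le\Sigma(p)\le2\Sigma(p_0),\qquad |\Sigma(p_0)^{-1/2}(G(p)-G(p_0))|\le c_0,\qquad|q-q_0|\le C_1\sqrt h. \tag{5}$$

Now let $\theta=(v,\tau)=(z_0,\ m_0-p_0\cdot z_0)$. Then

$$v-2G(p)+\bar\xi=\big(\gamma(p_0)-G(p_0)\big)+2\big(G(p_0)-G(p)\big)+(\bar\xi-\bar\xi_0),$$

$$\tau+p\cdot v-m=(m_0-m)+(p-p_0)\cdot z_0 .$$

By (5) and Lemma 4(b), $\theta$ belongs to the set

$$S_h(\xi)=\big\{(v,\tau)\ \big|\ |\Sigma(p)^{-1/2}(v-2G(p)+\bar\xi)|\le C_2,\ \ |\tau+p\cdot v-m|\le C_2\sqrt h\big\}.$$

This set is defined for every $\xi$, with $(p,m)=q(\xi)$. Its volume is a constant times $(h\det\Sigma(p))^{1/2}$. So (5) gives $|S_h(\xi)|\le C_3|\mathcal B|$ for $\xi\in\mathcal B$. Define

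$$N_h(\theta)=\int_\Xi\frac{\mathbf 1_{S_h(\xi)}(\theta)}{|S_h(\xi)|}\,d\xi .$$

By Fubini's theorem, $\int N_h\,d\theta=|\Xi|$.

Suppose that $k$ distinct prices are counted by $N(\theta)$. Each of their cells contributes at least $1/C_3$ to $N_h(\theta)$. By the last inequality of (5), these cells are disjoint when $h$ is small. Therefore

$$N\le C_3\liminf_{j\to\infty}N_{1/j}.$$

By Fatou's lemma, the right side has integral at most $C_3|\Xi|$.

Q.E.D.

## IV. Densities of Unbounded Variation

In this section all the densities $\rho_a$ vanish outside one compact interval $I$. A compact subset of $\Omega$ is covered by finitely many closed balls $Q\subset\Omega$. By Theorem C, generic finiteness follows once (4) is proved for the graph of $Z$ over each such ball. We fix $Q$. Constants $C$ do not depend on the type.

### 1. Densities with Half a Derivative

We impose the following condition.

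**(c3)** There is a constant $K$ such that, for all $a$, all $(p,m)\in\Omega$ and all $b\in I$, the program $P_a(p,b+m)$ has a solution, and every solution satisfies

$$|x|\le K,\qquad|u_a(x,y)|\le K,\qquad u_a(x,y+t)\ge u_a(x,y)+t\quad(0\le t\le1).$$

Up to the scale of utility, the last inequality says that the marginal utility of money is bounded away from zero.

Since $\Omega$ is open, there is a compact interval $J$, containing $I$ in its interior, such that the properties in (c3) hold for $q\in Q$ and $b\in J$.

The proof of Theorem A used one derivative of the density. The next lemma shows that, in an average sense, demand supplies half of that derivative by itself.

**Lemma 5.** *Assume (c1) and (c3). For each $a$ and $0<h\le1$ there is a $C^2$ convex function $W_{a,h}$ on $R^n$, with $W_{a,h}(0)=0$ and $|\nabla W_{a,h}(p)|\le C(1+|p|)$ uniformly in $h$, that has the following property. If $(p,m)\in Q$ and $x(b)\in D_a(p,b+m)$ is a measurable selection on $J$, then for every $d\in R^n$*

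$$\int_{\{b\,\mid\, b,\,b+h\in J\}}|d\cdot(x(b+h)-x(b))|^2\,db\le h\,d^TD^2W_{a,h}(p)\,d.$$

**Proof.** For $\tilde p\in R^n$ consider the optimal value

$$E(\tilde p,s)=\inf\{\tilde p\cdot x+y\mid(x,y)\in X_a,\ |x|\le K,\ u_a(x,y)\ge s\}.$$

If $E(\cdot,s)$ is finite at one point, it is finite everywhere, concave and $K$-Lipschitz. Let $S$ be the set of such $s$ in $[-K,K]$. For $s\in S$, apply Lemma 4 to $\Phi_s=\frac12|\cdot|^2-E(\cdot,s)$, and call its matrix $\Sigma_s$. Put

$$W_{a,h}(\tilde p)=4C_0^2\int_S\big(\Phi_s^h(\tilde p)-\Phi_s^h(0)\big)\,ds.$$

By Lemma 4(a), this function is $C^2$ and its gradient obeys the stated bound.

Let $s=s(b)$ be the optimal value of $P_a(p,b+m)$. By (c1), $E(p,s)=b+m$, so $s\in S$. The solutions at $b$ and at $b+h$ both have utility at least $s$ and cost at most $E(p,s)+h$. Hence, for $x=x(b)$ and for $x=x(b+h)$,

$$E(\tilde p,s)\le E(p,s)+h+x\cdot(\tilde p-p)\qquad\text{for all }\tilde p.$$

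Thus $p-x(b)$ and $p-x(b+h)$ both lie in $\partial_h\Phi_s(p)$. Lemma 4(b) gives

$$|d\cdot(x(b+h)-x(b))|^2\le4C_0^2\,d^T\Sigma_{s(b)}(p)\,d .$$

By (c3), $s(b')-s(b)\ge b'-b$ for $b<b'$ in $J$. So the integral of the right side over $b$ is at most its integral over $s\in S$, which equals $h\,d^TD^2W_{a,h}(p)\,d$.

Q.E.D.

**Lemma 6.** *Assume (c1) and (c3). Let $\rho\ge0$ be smooth, with compact support in the interior of $J$. Let $q,q'\in Q$, and define $f,g$ by (2) from measurable selections on $J$. If $|q'-q|$ is small, then*

$$\int(g-f)\rho\le\frac12\int\rho'f^2+O(|q'-q|^3),$$

*uniformly in $q$, $q'$ and the selections.*

**Proof.** Let $r=(1+K^2)^{1/2}|q'-q|$ be so small that translation by at most $r$ keeps the support of $\rho$ in $J$. For $|t|\le r$, Lemma 1 gives

$$\int_{\{g\ge t\}}\rho-\int_{\{f\ge t\}}\rho\le\int_{\{f\ge t\}}\Delta_t\rho .$$

Since $\int\Delta_t\rho=0$, the right side also equals $-\int_{\{f<t\}}\Delta_t\rho$. Use the first form for $t>0$ and the second for $t<0$. Integration over $t$ then yields

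$$\int(g-f)\rho\le\int_J\int_0^{f(b)}\Delta_t\rho(b)\,dt\,db.$$

Finally, $\Delta_t\rho=t\rho'+O(t^2)$.

Q.E.D.

**Theorem D.** *Assume (c1) and (c3), with all $\rho_a$ vanishing outside the compact interval $I$. If $\int[\rho_a]\,d\nu<\infty$, the economy is generically finite. In particular this holds if the densities are uniformly Hölder continuous on $R$ with an exponent greater than $1/2$.*

**Proof.** Choose a smooth function $\chi$, with $0\le\chi\le1$ and support in $J$, that equals $1$ near $I$. Fix a type, points $q,q'\in Q$, and selections $x,x'$ at these points. Extend the selections measurably to $J$. Put $r=(1+K^2)^{1/2}|q'-q|$. Let $\rho$ be the convolution of $\rho_a$ with a smooth probability density, so narrow that $\chi=1$ on the support of $\rho$.

Divide the segment from $q$ to $q'$ at the points $q_k=q+\frac kN(q'-q)$. Choose measurable selections $x_k$ at $q_k$, with $x_0=x$ and $x_N=x'$. Put $f_k=d\cdot x_k-e$ and $F_k=\chi f_k^2$.

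For the step from $q_k$ to $q_{k+1}$, the functions (2) are $f_k/N$ and $f_{k+1}/N$. Applying Lemma 6 to every step and adding, we get

$$\int d\cdot(x'-x)\rho\le\frac1{2N}\sum_{k=0}^{N-1}\int\rho'F_k+O(1/N). \tag{6}$$

We estimate these integrals by Plancherel's theorem. Put $h_j=2^{-j}$. On the frequency band $2^j\le|\omega|<2^{j+1}$ we have $|\omega|\le3\cdot2^j|\exp(i\omega h_j)-1|^2$. Hence, for every integer $L\ge0$,

$$\Big|\int\rho'F_k\Big|\le(\|\rho\|_2+\delta_L)\|F_k\|_2+3\sum_{j=0}^L2^j\|\Delta_{h_j}\rho\|_2\|\Delta_{h_j}F_k\|_2. \tag{7}$$

Here $\delta_L$ is the $L^2$ norm of the part of $\rho'$ with frequencies $|\omega|\ge2^{L+1}$. It tends to zero as $L\to\infty$.

Since $|f_k|\le r$, we have $\|F_k\|_2\le Cr^2$ and

$$|\Delta_hF_k(b)|\le r^2|\Delta_h\chi(b)|+2r|\Delta_hf_k(b)|,$$

where the last term is omitted unless $b$ and $b+h$ are both in $J$. By Lemma 5,

$$\|\Delta_hF_k\|_2\le Chr^2+2r\big(h\,d^TD^2W_{a,h}(p_k)d\big)^{1/2}\le C\sqrt h\,\big(r^2+d^TD^2W_{a,h}(p_k)d\big).$$

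Convolution with a probability density increases neither $\|\cdot\|_2$ nor $\beta_j$. So (7) gives

$$\Big|\int\rho'F_k\Big|\le C([\rho_a]+\delta_L)r^2+C\sum_{j=0}^L\beta_j(\rho_a)\,d^TD^2W_{a,h_j}(p_k)\,d .$$

Insert this in (6) and let $N\to\infty$. For each $j$, the Riemann sums of $d^TD^2W_{a,h_j}d$ converge to $B_{W_{a,h_j}}(p,p')$. Next let $L\to\infty$, and then let $\rho\to\rho_a$ in $L^1$. We obtain

$$\int d\cdot(x'-x)\rho_a\le C[\rho_a]\,|q'-q|^2+B_{W_a}(p,p'),\qquad W_a=C\sum_{j\ge0}\beta_j(\rho_a)W_{a,h_j}.$$

By Lemma 5, $|\nabla W_a(p)|\le C[\rho_a](1+|p|)$. So $W=\int W_a\,d\nu$ is a finite convex function, and integration over the types gives (4).

Q.E.D.

### 2. Bounded Densities

If utility is smooth in money, the density need not even be continuous. Consider the condition

**(c4)** $X_a=Y_a\times R$, where $Y_a$ is any subset of $\{|x|\le K\}$. Each $u_a(x,\cdot)$ is $C^2$, with $1\le\partial_yu_a\le K$ and $|\partial_y^2u_a|\le K$.

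**Theorem E.** *Assume (c4), with all $\rho_a$ vanishing outside the compact interval $I$. If $\int\|\rho_a\|_\infty\,d\nu<\infty$, the economy is generically finite.*

**Proof.** We may suppose that $Z$ is nonempty somewhere. Then for almost every type, the optimal value

$$V(p,w)=\sup_{x\in Y_a}u_a(x,\,w-p\cdot x)$$

is finite and Lipschitz on $R^{n+1}$. Put $L=K(1+K^2)$. The function $U=V+\frac L2(|p|^2+w^2)$ is a supremum of convex functions, so it is convex. If $x$ solves $P_a(p,w)$ and $\lambda=\partial_yu_a$ at this solution, then $\lambda(-x,1)+L(p,w)\in\partial U(p,w)$.

Take $q,q'\in Q$, with $f,g$ as in (2) and multipliers $\lambda(b),\lambda'(b)$. Monotonicity of $\partial U$ gives $\lambda'g-\lambda f\le L|q'-q|^2$. Since $\lambda'\ge1$,

$$g-f\le L|q'-q|^2+C|q'-q|\,|\lambda'-\lambda|. \tag{8}$$

Let $J'$ be a compact interval that contains $I+m$ for all $(p,m)\in Q$. Let $\mu(p,w)$ be the right derivative of $U$ in $w$. It is nondecreasing in $w$ and locally bounded. Moreover $\lambda(b)=\mu(p,b+m)-L(b+m)$ for almost every $b$ at which the selection is defined. Hence

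$$\int|\lambda'-\lambda|\rho_a\le\|\rho_a\|_\infty\Big(C|e|+\int_{J'}|\mu(p',w)-\mu(p,w)|\,dw\Big). \tag{9}$$

Put $W_a(p)=\int_{J'}(U(p,w)-U(0,w))\,dw$. We claim that

$$\Big(\int_{J'}|\mu(p',w)-\mu(p,w)|\,dw\Big)^2\le C\,B_{W_a}(p,p'). \tag{10}$$

Suppose first that $U$ is smooth. Convexity gives $|\partial_d\partial_wU|^2\le\partial_w^2U\,\partial_d^2U$. Integrate over the points $(p+td,w)$ with $0\le t\le1$ and $w\in J'$. The integral of $\partial_w^2U$ is at most $C$, and that of $\partial_d^2U$ is $B_{W_a}(p,p')$. So (10) follows from the Cauchy–Schwarz inequality.

In general, mollify $U$ and apply this argument between $p+\varepsilon d$ and $p'-\varepsilon d$. Remove the mollification by Appendix (7). By monotonicity of $\partial W_a$, the upper limit of the right side is at most $CB_{W_a}(p,p')$. Now let $\varepsilon\to0$, using Appendix (7) again on the left. This proves (10).

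From (8), (9) and (10),

$$\int(g-f)\rho_a\le C(1+\|\rho_a\|_\infty)\big(|q'-q|^2+B_{W_a}(p,p')\big).$$

The functions $W_a$ are locally Lipschitz uniformly in $a$. Integration over the types therefore gives (4).

Q.E.D.

## V. Sharpness of the Exponent

We now let demand oscillate in wealth at nearly the rate that Lemma 5 permits, and put the same frequencies into the density.

**Theorem F.** *Let $n=1$ and $\Omega=(1,3)\times(-1,1)$. There is an economy with two types such that*

(a) *$X_a=R^2$, both utility functions are $C^1$ and strictly quasi-concave, and (c1)–(c3) hold;*

(b) *both types have the same compactly supported density, which is Hölder continuous with every exponent less than $1/2$;*

(c) *for every $\theta$ with $|v|,|\tau|<1/10$, there are infinitely many equilibria in $[3/2,5/2]$.*

**Proof.** For $k\ge1$, let $S_k=(2^{-k},2^{1-k})$ and $\varepsilon_k=2^{-k}/100$. Choose smooth functions $\chi_k$ with compact support in $S_k$, $0\le\chi_k\le1$ and $\int\chi_k=|S_k|/2$.

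We shall choose increasing frequencies $\Lambda_k\ge\max\{2^k,\|\chi_k'\|_\infty\}$ inductively. Each must meet finitely many conditions, all of which hold when it is large enough in terms of its predecessors.

*The utility functions.* Put

$$\varphi(p,s)=\sum_{k\ge1}\varepsilon_k\Lambda_k^{-1}\chi_k(s)\sin(\Lambda_k^{1/2}p+\Lambda_ks),\qquad E(p,s)=s+3p-\tfrac12p^2+\varphi(p,s).$$

For $s\in S_k$,

$$|\varphi|\le\varepsilon_k\Lambda_k^{-1},\quad|\varphi_p|\le\varepsilon_k\Lambda_k^{-1/2},\quad|\varphi_{pp}|\le\varepsilon_k,\quad|\varphi_s|\le2\varepsilon_k,\quad|\varphi_{ps}|\le2\varepsilon_k\Lambda_k^{1/2}. \tag{11}$$

Thus $E$ is $C^1$ and strongly concave in $p$, and $|E_s-1|\le1/100$. The function $Y(x,s)=\max_{p\in R}(E(p,s)-px)$ is therefore $C^1$ and strictly convex in $x$, with $|Y_s-1|\le1/100$. Define

$$u_1(x,Y(x,s))=2s,\qquad u_2(x,y)=y-\tfrac12(x-1)^2,$$

and give each type mass $1/2$.

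Type 2 demands $1-p$. Type 1 demands $E_p(p,s)$, where $E(p,s)=w$. We write this demand as $3-p+\zeta(p,t)$, where

$$t=w-3p+\tfrac12p^2=s+\varphi(p,s),\qquad\zeta(p,t)=\varphi_p(p,s).$$

The map $s\mapsto t$ preserves each $S_k$, and $\zeta=0$ for $t\notin(0,1)$. By (11),

$$|\zeta|\le1/200,\qquad|\partial_p\zeta|=\Big|\varphi_{pp}-\frac{\varphi_{ps}\varphi_p}{1+\varphi_s}\Big|\le1 .$$

*The density.* Put $r_0=1$, $\Lambda_0=0$, and $r_j=\Lambda_j^{-1/2}\log\Lambda_j$ for $j\ge1$. We require $\sum_{j\ge1}r_j\le1/2$. Let $\psi$ be smooth, with $0\le\psi\le1$, support in $[2,7]$, and $\psi=1$ on $[3,6]$. Put

$$\rho(b)=\sigma\psi(b)\sum_{j\ge0}r_j\cos\Lambda_jb,$$

where $\sigma\in[2/15,2/3]$ makes the integral equal to one. Since $\sum_{j\ge1} r_j\Lambda_j^\alpha<\infty$ for $\alpha<1/2$, we have (b). Property (a) follows from the formulas above.

*The excess demand.* Let $p\in[3/2,5/2]$ and $|v|,|\tau|<1/10$. Put $c(p)=3p-\frac12p^2-pv-\tau$. Then $3\le c\le5$ and $2/5\le c'\le2$. A consumer's money endowment is $b=t+c(p)$. So the mean excess demand is the continuous function

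$$H(p)=2-p-v+\frac\sigma2\sum_{j\ge0}I_j(p),\qquad I_j(p)=r_j\int_0^1\zeta(p,t)\cos\big(\Lambda_j(t+c(p))\big)\,dt .$$

Let $H_k$ be the same expression with the sum restricted to $j<k$. It differs from $2-p-v$ by less than $1/100$, so it has a zero $p_k\in[7/4,9/4]$. Its Lipschitz constant is at most

$$L_k=1+\sum_{j<k}r_j(1+2\Lambda_j),$$

which does not depend on $\Lambda_k,\Lambda_{k+1},\dots$.

Put $A_k=\frac14\varepsilon_k|S_k|\Lambda_k^{-1}\log\Lambda_k$ and $\Theta_k(p)=\Lambda_kc(p)-\Lambda_k^{1/2}p$. We claim that the frequencies can be chosen so that

$$\Big|\sum_{j\ge k}I_j-A_k\cos\Theta_k\Big|\le A_k/4, \tag{12}$$

uniformly in $p$ and $\theta$. There are three contributions to consider.

(i) For $t\in S_k$ we have $|s-t|\le\varepsilon_k/\Lambda_k$, and hence

$$\big|\zeta(p,t)-\varepsilon_k\Lambda_k^{-1/2}\chi_k(t)\cos(\Lambda_k^{1/2}p+\Lambda_kt)\big|\le2\varepsilon_k^2\Lambda_k^{-1/2}.$$

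Use the product formula for cosines, and integrate the term of frequency $2\Lambda_k$ by parts. The part of $I_k$ that comes from $S_k$ is then $A_k\cos\Theta_k$, with an error at most $(8\varepsilon_k+o(1))A_k$ as $\Lambda_k\to\infty$. Note that $8\varepsilon_k\le1/25$.

(ii) On $S_1,\dots,S_{k-1}$ the function $\zeta$ is smooth, with bounds that do not depend on $\Lambda_k$. By integration by parts, these intervals contribute $O(r_k/\Lambda_k)=o(A_k)$ to $I_k$.

(iii) The remaining intervals contribute at most $\Lambda_{k+1}^{-1/2}$ to $I_k$. The terms $I_j$ with $j>k$ add at most $\sum_{j>k}r_j$. The sum of these bounds is less than $A_k/10$ when the later frequencies are large.

This proves (12).

On the interval $|p-p_k|\le\sigma A_k/(8L_k)$ we have $|H_k|\le\sigma A_k/8$. By (12), $H$ has the sign of $\cos\Theta_k$ at every point of this interval where $\cos\Theta_k=\pm1$.

For large $\Lambda_k$, the interval lies in $[3/2,5/2]$ and $\Theta_k'\ge\Lambda_k/3$. So $\Theta_k$ increases across it by at least

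$$\frac{\sigma\varepsilon_k|S_k|\log\Lambda_k}{48L_k}.$$

Choose $\Lambda_k$ so that this exceeds $(k+2)\pi$ for every $\sigma\ge2/15$. Then $H$ has at least $k$ zeros. Since $k$ is arbitrary, (c) follows.

Q.E.D.

**Remark 1.** Adding further goods with separable quadratic utility gives an example of the same kind for every $n$. In particular, a continuous wealth density does not by itself imply generic finiteness.

**Remark 2.** Theorems D and F leave the Hölder exponent $1/2$ itself undecided. We also do not know whether the lower bound on marginal utility can be dropped from Theorem D. Theorems D and E assert finiteness only; regularity has been proved only for densities of bounded variation.

## VI. Appendix

**(1) Measurable projection and selection** ([4]). Let $\mathcal X$ be a complete $\sigma$-finite measure space, and let $F\subseteq\mathcal X\times R^k$ be product measurable. Then the projection of $F$ to $\mathcal X$ is measurable, and $F$ has a measurable selection over it.

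**(2) Lipschitz maps** ([10]). A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. The extension is differentiable almost everywhere. If $\Pi:R^k\to R^k$ is locally Lipschitz and $S$ is measurable, then

$$\int\#(S\cap\Pi^{-1}(\theta))\,d\theta=\int_S|\det D\Pi|.$$

In particular, the image of a null set is null, and so is the image of the set where $D\Pi$ is singular.

**(3) Monotone correspondences** ([1], [20]). Every monotone correspondence on $R^k$ has a maximal monotone extension $T$. At almost every interior point of its domain, $T$ is single valued and differentiable. If $G:R^k\to R^k$ is continuous and strongly monotone, then $(T+G)^{-1}$ is a Lipschitz function defined on all of $R^k$.

**(4) A consequence of Kakutani's theorem.** Let $B$ be a closed ball in $R^k$. Let $F$ be a bounded correspondence from $B$ to $R^k$ with nonempty convex values and closed graph. Then there are $q\in B$ and $\eta\in F(q)$ such that $\eta\cdot(q'-q)\ge0$ for all $q'\in B$.

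**(5) A consequence of Brouwer's theorem.** If $\Pi:R^k\to R^k$ is continuous and has a nonsingular derivative at $\xi_0$, then it maps every neighborhood of $\xi_0$ onto a neighborhood of $\Pi(\xi_0)$.

**(6) Log-concave densities** ([11]). For each $n$ there are $c,C>0$ such that every continuous log-concave density on $R^n$ with mean zero and identity covariance is at most $C\exp(-c|\eta|)$.

**(7) Limits of convex functions** ([20]). If finite convex functions $W_i$ converge pointwise to a finite function $W$, then any sequence $\eta_i\in\partial W_i(p)$ is bounded, and its cluster points lie in $\partial W(p)$. In one variable, the derivatives therefore converge almost everywhere and in $L^1$ on compact intervals.

**(8) Large economies** ([14]). Consider an atomless exchange economy with continuous, strictly monotone preferences on the nonnegative orthant. At strictly positive prices and positive bounded wealths, mean demand is nonempty, compact and convex. It is upper hemicontinuous in prices and in a common income. If the mean endowment is strictly positive, the equilibrium prices form a nonempty compact subset of the open price simplex.
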